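# Which Partial Integral Operators with Positive Multiplier Are Sums of Squares, and When the SOS Test Is Exact for Sturm–Liouville PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-Squares (SOS) stability tests for Partial Differential Equations (PDEs) in one spatial variable replace positivity of a partial integral operator by membership in a cone of weighted squares with polynomial kernels. We determine exactly which operators with polynomial parameters and positive definite multiplier lie in this cone. Besides positivity, an associated Hamiltonian ODE must have an isotropic space of solutions which is defined by rational equations and satisfies a sign condition. In this class, every injective positive operator is SOS, while the SOS operators with a null space form a set of codimension at least two. We then treat scalar Sturm–Liouville equations with polynomial coefficients and separated boundary conditions for which the test is defined. Some fixed degree certifies the entire stable range of the reaction parameter if and only if the principal eigenfunction has a rational logarithmic derivative. Three standard benchmarks fail this criterion, and a harmonic oscillator example satisfies it. For coupled systems with invertible diffusion matrix and such boundary conditions, we obtain a necessary condition.

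## I. Introduction

Lyapunov functions for linear PDEs on an interval are commonly built from Partial Integral (PI) operators,

$$(\mathcal P_{\{M,N_1,N_2\}}x)(s)=M(s)x(s)+\int_a^sN_1(s,\theta)x(\theta)d\theta+\int_s^bN_2(s,\theta)x(\theta)d\theta .$$

Peet [1] showed that, if the second spatial derivative is taken as the state, both the Lyapunov function and its derivative have this structure. Positivity is then enforced through a cone $\Phi$ of weighted squares, which leads to a Linear Matrix Inequality (LMI) at each polynomial degree. This construction underlies the later work in [2]–[4]. The experiments in [1] recover stability limits to as many as five digits at degree one, which raises two questions. Which positive operators belong to $\Phi$? And is the test ever exact at a finite degree?

The closest earlier results are conditional or asymptotic. It is observed in [5] that such a parameterization is lossless if the operator is assumed to have a square root of the same polynomial form. For the related pointwise relaxations of [6], Chernyavsky et al. [7] prove convergence to Sturm–Liouville eigenvalues as the degree tends to infinity, and remark that a gap at finite degree is typical. In commutative polynomial optimization, finite convergence is generic under an archimedean assumption [8], whereas it can fail in noncommutative hierarchies [9], [10]. We know of no earlier description of $\Phi$, and no criterion for exactness of the test in [1].

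Our main result answers the first question when $M(s)>0$. We associate with $\mathcal P$ a linear Hamiltonian ODE with rational coefficients. Let $\omega$ be its symplectic form, and let $V_a,V_b$ be the solutions satisfying the left and right boundary conditions. Then $\mathcal P\in\Phi$ if and only if $\mathcal P\ge0$ and there is a space $Y$ of solutions, defined by linear equations over $\mathbb R(s)$, on which $\omega$ vanishes and such that

$$\alpha\in V_a,\quad\beta\in V_b,\quad\beta-\alpha\in Y,\quad\alpha\notin Y\qquad\Longrightarrow\qquad\omega(\beta,\alpha)>0 .$$

For an operator with a null space, membership in $\Phi$ therefore depends on how a differential equation factors over the rational functions.

We answer the second question for equations

$$\dot u=(pu_s)_s+(A_0+\lambda)u$$

with polynomial coefficients, $p>0$, and separated boundary conditions for which the test is defined. The test is exact at some finite degree if and only if the principal eigenfunction $\phi$ satisfies

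$$\phi_s/\phi\in\mathbb R(s).$$

Here the Lyapunov operator may depend on $\lambda$, and may degenerate as $\lambda$ approaches the stability limit.

Several of our tools are classical: state-space realization of semi-separable kernels [11], strict Riccati inequalities (see, e.g., [12]), and the idea of facial reduction [13]. Rational spaces of solutions are standard objects of differential Galois theory [14], and rationality of $\phi_s/\phi$ corresponds to the first case of Kovacic's algorithm [15]. The proofs require no Galois theory.

Sections IV–VI develop the tools, Section VII describes the cone, Section VIII treats the stability test, and Section IX gives examples.

## II. Notation

Scalars are real unless stated otherwise. We write $L_2^n$ for the square-integrable functions from $[a,b]$ to $\mathbb R^n$, and set $g(s)=(s-a)(b-s)$. A prime denotes a spatial derivative, and $s,t$ are both spatial variables. We use $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$.

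All PI operators have polynomial, possibly rectangular, parameters. They are closed under sums, products and adjoints [2]. We call $M$ the *multiplier*, and identify a self-adjoint $\mathcal P$ with its form $q(x)=\langle x,\mathcal Px\rangle$.

## III. Preliminaries

Let $\Phi_d$ be the cone of forms

$$q(x)=\|\mathcal Z_0x\|^2+\|\sqrt g\,\mathcal Z_1x\|^2,$$

where $\mathcal Z_0,\mathcal Z_1$ are PI operators of degree at most $d$ with any number of rows. Let $\Phi=\bigcup_d\Phi_d$. This is the cone of [1] with the monomial bases and the two weights used in its implementation. If $q\in\Phi$ and $\mathcal U$ is a PI operator, then $q(\mathcal U\,\cdot)\in\Phi$.

We consider PDEs $\dot u=\mathcal Au$, where

$$\mathcal Au=A_0u+A_1u'+A_2u'',\qquad B_a\mathbf u(a)=B_b\mathbf u(b)=0,\qquad \mathbf u=\begin{bmatrix}u\\u'\end{bmatrix}.\tag{1}$$

The $A_i$ are $n\times n$ polynomial matrices, $A_2$ is invertible on $[a,b]$, and $B_a,B_b\in\mathbb R^{n\times2n}$. The domain $D_{\mathcal A}$ consists of the $W^{2,2}$ functions satisfying the boundary conditions. We assume that it contains no nonzero affine function. This is the condition under which $u=\mathcal Tx$, with $x=u''$, for a PI operator $\mathcal T$ [1], [2].

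We say that $\mathcal A$ *passes the test at degree $d$* if there exist $\epsilon>0$ and $\mathcal P$ such that

$$\mathcal P-\epsilon I\in\Phi_d,\qquad -\langle u,\mathcal P\mathcal Au\rangle-\epsilon\|u\|^2\in\Phi_d,\tag{2}$$

where the second expression is regarded as a form in $x=u''$. These are the stability conditions of [1].

## IV. Densities and Storage Functions

Fix $D\ge1$, and let $k=n(D+1)$ and

$$Z(s)=\begin{bmatrix}I&sI&\cdots&s^DI\end{bmatrix}^T\in\mathbb R^{k\times n}.$$

A *trajectory* is a pair $(x,w)$, with $x\in L_2^n$ and $w=(w_-,w_+)$, such that

$$w_-'=Zx,\qquad w_+'=-Zx .$$

It is *left* if $w_-(a)=0$, *right* if $w_+(b)=0$, and *complete* if both hold. Each $x$ has one complete trajectory, given by $w_-(s)=\int_a^sZx$ and $w_+(s)=\int_s^bZx$.

The map $x\mapsto\int_IZx$ is onto for every interval $I$ of positive length. Hence, for $a<t<b$, the value $w(t)$ of a complete trajectory is arbitrary. Moreover, a left trajectory agrees with a complete one on $[a,t]$, a right trajectory does so on $[t,b]$, and any trajectory does so on a compact subinterval of $(a,b)$. We call this the *extension property*.

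A *density* is a quadratic form $\sigma(s;x,w)$ on $\mathbb R^n\times\mathbb R^{2k}$ with coefficients polynomial in $s$. It *represents* $q$ if $q(x)=\int_a^b\sigma$ on complete trajectories. The number $D$ may always be increased. An expression such as $(w^TSw)'$ denotes the form in $(x,w)$ obtained by substituting the dynamics.

**Lemma 1.** A form lies in $\Phi$ if and only if it is represented by a density which is positive semidefinite at every $s\in[a,b]$.

*Proof.* PI operators are precisely the maps $x\mapsto U(s)\begin{bmatrix}x(s)\\w(s)\end{bmatrix}$ with $U$ polynomial and $D$ arbitrary. This gives necessity. For sufficiency, every symmetric polynomial matrix which is positive semidefinite on $[a,b]$ equals $U_0^TU_0+gU_1^TU_1$ for polynomial matrices $U_0,U_1$ [16]. ∎

The next lemma is the source of all the rationality conditions in this paper.

**Lemma 2.** Suppose the density $\nu$ represents zero. Then there is a symmetric rational matrix $S$, with no poles in $(a,b)$, such that for $t,t_1,t_2\in(a,b)$,

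$$\int_a^t\nu=(w^TSw)(t),\qquad \int_t^b\nu=-(w^TSw)(t),\qquad\int_{t_1}^{t_2}\nu=\big[w^TSw\big]_{t_1}^{t_2}$$

on left, right and arbitrary trajectories, respectively. The degrees of the numerator and denominator of $S$ are bounded in terms of $n$, $D$ and $\deg\nu$.

*Proof.* On complete trajectories, $\int_a^t\nu=-\int_t^b\nu$. The left side is unchanged if we alter $x$ on $[t,b]$ while preserving $w_+(t)$. The right side is unchanged if we alter $x$ on $[a,t]$ while preserving $w_-(t)$. The common value therefore depends only on $t$ and $w(t)$, and may be computed using

$$x=Z^T\Big(\int_a^tZZ^T\Big)^{-1}w_-(t)\ \text{ on }[a,t],\qquad x=Z^T\Big(\int_t^bZZ^T\Big)^{-1}w_+(t)\ \text{ on }[t,b].$$

This gives a quadratic form in $w(t)$ whose matrix $S(t)$ is rational, has bounded degree, and has no poles in $(a,b)$. The three identities follow from the extension property. ∎

We also need a version of the strict Riccati lemma with constraints at both endpoints.

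**Lemma 3.** Let $\xi'=A(s)\xi+B(s)v$, and let $\rho(s;v,\xi)$ be a quadratic form with $\rho(s;v,0)>0$ for $v\ne0$. Assume all coefficients are continuous on $[a,b]$. Let $h_a,h_b$ be quadratic forms on subspaces $E_a,E_b$, and suppose that

$$Q=\int_a^b\rho+h_a(\xi(a))+h_b(\xi(b))>0$$

for every nonzero solution $(v,\xi)$ with $v\in L_2$, $\xi(a)\in E_a$ and $\xi(b)\in E_b$. Then there is a symmetric polynomial matrix $X$ such that $\rho+(\xi^TX\xi)'$ is positive definite at every $s\in[a,b]$, and

$$h_a(\xi)+\xi^TX(a)\xi\ge0\ \text{ on }E_a,\qquad h_b(\xi)-\xi^TX(b)\xi\ge0\ \text{ on }E_b.$$

*Proof.* Extend $h_a,h_b$ to the whole space. On the Hilbert space of pairs $(\xi(a),v)$, the form $Q$ is the sum of a coercive form and a weakly continuous form. We claim that

$$Q_j=Q+j\operatorname{dist}(\xi(a),E_a)^2+j\operatorname{dist}(\xi(b),E_b)^2$$

is coercive for some $j$. Otherwise, choose unit vectors $z_j$ with $Q_j(z_j)\le1/j$, and pass to a weakly convergent subsequence. The limit satisfies both endpoint constraints and has $Q\le0$, so it is zero. But then $\liminf Q(z_j)>0$, a contradiction.

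Absorb the penalties into $h_a,h_b$. Then subtract $\epsilon|\xi|^2$ from each of $\rho,h_a,h_b$, with $\epsilon>0$ small enough to preserve coercivity, and denote the results by $\tilde\rho,\tilde h_a,\tilde h_b$. Solve the Riccati equation

$$\min_v\big[\tilde\rho+(\xi^TX\xi)'\big]=0,\qquad \xi^TX(b)\xi=\tilde h_b(\xi),$$

backwards from $b$. On its interval of existence, $\xi(t)^TX(t)\xi(t)$ is the minimum of $\int_t^b\tilde\rho+\tilde h_b$ for given $\xi(t)$.

Taking $v=0$ bounds $X(t)$ above, uniformly in $t$. Solutions with $\xi(t)=0$ extend by zero to $[a,b]$, so coercivity shows that the cost is at least $c\|v\|^2-c'\|v\||\xi(t)|-c'|\xi(t)|^2$, with $c,c'>0$ independent of $t$. Thus $X$ is also bounded below. Hence it exists on $[a,b]$, and $\tilde h_a(\xi)+\xi^TX(a)\xi\ge0$.

Restoring the $\epsilon$ terms makes all three required inequalities strict. They therefore survive polynomial approximation of $X$ in $C^1$. ∎

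## V. Fundamental Identities

Let $\mathcal P$ be self-adjoint, so that $N_2(s,\theta)=N_1(\theta,s)^T$, and suppose $M(s)>0$ on $[a,b]$. Choose any factorization $N_1(s,\theta)=F(s)^TG(\theta)$ with $r\times n$ polynomial matrices $F,G$. Define

$$C=\begin{bmatrix}F\\G\end{bmatrix},\qquad y(s)=\begin{bmatrix}y_-(s)\\y_+(s)\end{bmatrix}=\begin{bmatrix}\int_a^sGx\\ \int_s^bFx\end{bmatrix}.\tag{3}$$

Equivalently, $y'=JCx$, with $y(a)\in\Lambda_a:=\{y_-=0\}$ and $y(b)\in\Lambda_b:=\{y_+=0\}$. Then $\mathcal Px=Mx+C^Ty$, and

$$q(x)=\int_a^b\ell,\qquad\ell(x,y):=x^T(Mx+C^Ty).$$

For large $D$, we have $y=Kw$, where $K=\operatorname{diag}(K_-,K_+)$ is constant, $K_-Z=G$ and $K_+Z=F$. Thus $\ell$ is a density.

Let $V$ be the $2r$-dimensional solution space of the Hamiltonian system

$$\eta'=JCx_\eta,\qquad x_\eta:=-M^{-1}C^T\eta .\tag{4}$$

Note that $\ell(x_\eta,\eta)=0$.

**Lemma 4.** If $y'=JCx$ and $\eta\in V$, then

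$$\ell(x+x_\eta,y+\eta)=\ell(x,y)-(y^TJ\eta)'.$$

*Proof.* The left side is $(x+x_\eta)^T(Mx+C^Ty)=\ell(x,y)-x^TC^T\eta+y^TCx_\eta$. Also, $(y^TJ\eta)'=x^TC^T\eta-y^TCx_\eta$. ∎

In particular, $\omega(\alpha,\beta):=\alpha^TJ\beta$ is constant for $\alpha,\beta\in V$, and defines a symplectic form. A subspace is *isotropic* if $\omega$ vanishes on it. The subspaces

$$V_a=\{\eta\in V:\eta(a)\in\Lambda_a\},\qquad V_b=\{\eta\in V:\eta(b)\in\Lambda_b\}$$

are isotropic of dimension $r$. Hence the $\omega$-orthogonal complement of $V_a\cap V_b$ is $V_a+V_b$. The map $\eta\mapsto x_\eta$ is a bijection from $V_a\cap V_b$ to $\ker\mathcal P$.

Now consider any system $\eta'=H\eta$, where $H$ is rational with no poles on $[a,b]$. A space $Y$ of solutions is *rational* if, for some rational matrix $R$, it consists of all solutions with $R\eta\equiv0$. We write $Y(s)=\{\eta(s):\eta\in Y\}$.

**Lemma 5.** For a space $Y$ of solutions, the following are equivalent.

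1. $Y$ is rational.
2. The columns of some rational matrix span $Y(s)$ for all but finitely many $s\in[a,b]$.
3. There is a square polynomial matrix $[\,T\ \ T_1\,]$, with polynomial inverse $\begin{bmatrix}L\\R\end{bmatrix}$, such that $Y(s)=\operatorname{ran}T(s)=\ker R(s)$ for every $s\in[a,b]$.

*Proof.* Assume 1. Without changing $Y$, enlarge the row space of $R$ over $\mathbb R(s)$ until $R'+RH=H_1R$ for a rational matrix $H_1$. Then $(R\eta)'=H_1R\eta$. If $R\eta$ vanishes at a point which is not a pole of $R$ or $H_1$, it vanishes nearby, and hence identically by analyticity. Thus $Y(s)=\ker R(s)$ outside a finite set, which gives 2.

Assume 2. Clearing denominators and taking the Smith normal form gives 3 outside a finite set. Both $Y(s)$ and $\operatorname{ran}T(s)$ are continuous families of constant dimension, so they agree everywhere. Finally, 3 clearly implies 1. ∎

## VI. Reformulation of Operators with Zero Multiplier

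The second form in (2) has multiplier zero. The following reduction allows our description of $\Phi$ to be applied to such a form whenever finitely many steps produce a positive definite multiplier.

**Lemma 6.** Let $q\ge0$ be the form of $\mathcal P_{\{0,N_1,N_2\}}$. There is a PI form $q^\flat\ge0$, whose multiplier is the symmetric part of $(\partial_\theta N_1-\partial_sN_1)(s,s)$, such that $q\in\Phi$ if and only if $q^\flat\in\Phi$.

*Proof.* Let $\xi(s)=\int_a^sx$ and $c=\xi(b)$. Then

$$q(x)=2\int_a^b\xi'^TN_1(s,s)\xi\,ds-2\int_a^b\xi'(s)^T\int_a^s\partial_\theta N_1(s,\theta)\xi(\theta)\,d\theta\,ds .$$

A further integration by parts removes $\xi'$ from all terms except that containing the skew part of $N_1(s,s)$. This skew part must vanish. Otherwise, $\xi=\chi(s)(v_1\cos js+v_2\sin js)$, with a suitable cutoff $\chi$ and vectors $v_1,v_2$, would give $q\to-\infty$ as $j\to\infty$. Hence

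$$q(x)=\hat q(c,\xi):=c^TP_0c+2c^T\int_a^bP_1\xi+\langle\xi,\mathcal P_2\xi\rangle,$$

where $P_1$ is polynomial and $\mathcal P_2$ has the stated multiplier.

The pairs $(c,\xi)$ are dense in $\mathbb R^n\times L_2^n$, so $\hat q\ge0$ there. Its minimum over $c$ is attained at $c(\xi)=-P_0^\dagger\int_a^bP_1\xi$, where $\dagger$ denotes the pseudoinverse. Set $q^\flat(\xi)=\hat q(c(\xi),\xi)$. Since

$$q(x)=q^\flat(\xi)+(c-c(\xi))^TP_0(c-c(\xi)),$$

$q^\flat\in\Phi$ implies $q\in\Phi$.

Conversely, suppose $q\in\Phi$. The multipliers $M_i$ of the $\mathcal Z_i$ satisfy $M_0^TM_0+gM_1^TM_1=0$, so they vanish. Integration by parts then writes each $\mathcal Z_ix$ as a PI operator applied to $\xi$, plus a polynomial matrix times $c$. The resulting identity for $\hat q$ extends to all $(c,\xi)$ by density. Substituting $c=c(\xi)$ gives $q^\flat\in\Phi$. ∎

## VII. Positivity of Operators

**Notation:** We call $Y\subset V$ *admissible* if it is rational and isotropic, and if, for all $\alpha\in V_a$ and $\beta\in V_b$ with $\beta-\alpha\in Y$,

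$$\omega(\beta,\alpha)\ge0,\quad\text{with equality only if }\alpha\in Y.\tag{5}$$

Taking $\alpha=\beta$ shows that an admissible subspace contains $V_a\cap V_b$.

**Theorem 7.** Let $\mathcal P$ be a self-adjoint PI operator with $M(s)>0$ on $[a,b]$. The following are equivalent.

1. $\mathcal P\in\Phi$.
2. There are a density $\sigma$ representing $q$ and a symmetric rational matrix $S_1$, with no poles in $(a,b)$, such that
$$0\le\int_a^t\sigma+(w^TS_1w)(t)\le q(x)$$
for all $t\in(a,b)$ and all complete trajectories.
3. $\mathcal P\ge0$, and (4) has an admissible subspace.

In this case, the squares may be chosen to involve only $x(s)$, $y(s)$, $y(a)$ and $y(b)$.

*Proof.* **1 ⇒ 2.** Use Lemma 1 and take $S_1=0$.

**2 ⇒ 3.** Clearly $q\ge0$. Apply Lemma 2 to $\sigma-\ell$ and use the extension property. This gives a symmetric rational $S$, with no poles in $(a,b)$, for which

$$q_t^-:=\int_a^t\ell+(w^TSw)(t)\ge0,\qquad q_t^+:=\int_t^b\ell-(w^TSw)(t)\ge0$$

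on left and right trajectories, respectively.

The trajectories with $x=-M^{-1}C^TKw$ are the solutions of a linear ODE for $w$ with rational coefficients. Let $W$ be the space of those solutions which satisfy

$$2Sw\equiv K^TJKw,\tag{6}$$

and let $Y=KW\subset V$. By Lemma 5, $Y$ is rational. On $W$, the form $\omega(Kw_1,Kw_2)=2w_1^TSw_2$ is both skew and symmetric, so $Y$ is isotropic.

Now let $\alpha\in V_a$, $\beta\in V_b$ and $\beta-\alpha=K\hat\eta$, with $\hat\eta\in W$. Define

$$\hat\alpha_-=\int_a^sZx_\alpha,\qquad\hat\alpha_+=\int_s^bZx_\beta-\hat\eta_+,\qquad\hat\beta=\hat\alpha+\hat\eta .$$

Then $(x_\alpha,\hat\alpha)$ is a left trajectory, $(x_\beta,\hat\beta)$ is a right trajectory, $K\hat\alpha=\alpha$ and $K\hat\beta=\beta$. Since $\ell$ vanishes on both trajectories, (6) gives

$$q_t^-(\hat\alpha)+q_t^+(\hat\beta)=-2\hat\alpha^TS\hat\eta-\hat\eta^TS\hat\eta=\omega(\beta,\alpha).$$

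Hence $\omega(\beta,\alpha)\ge0$.

If equality holds, then $q_t^-(\hat\alpha)=0$ for every $t$. For any left trajectory $w$ and any $\tau\in\mathbb R$, Lemma 4 now gives

$$0\le q_t^-(w+\tau\hat\alpha)=q_t^-(w)+\tau\,w(t)^T\big(2S(t)-K^TJK\big)\hat\alpha(t).$$

There is no boundary term at $a$, because $Kw(a)$ and $\alpha(a)$ lie in $\Lambda_a$. Since $\tau$ and $w(t)$ are arbitrary, $\hat\alpha$ satisfies (6). Thus $\alpha\in Y$.

**3 ⇒ 1.** Let $Y$ be admissible. We factor out $Y$ and show that the reduced problem is strictly positive.

Take $T,T_1,L,R$ from Lemma 5, and set

$$\Pi=TL,\qquad S_0=\tfrac12(J\Pi-\Pi^TJ),\qquad\ell_0=\ell+(y^TS_0y)'.$$

The matrix $S_0$ is symmetric and polynomial. Isotropy gives $2S_0\eta=J\eta$ for $\eta\in Y$. Lemma 4 therefore yields the pointwise identity

$$\ell_0(x+x_\eta,y+\eta)=\ell_0(x,y),\qquad\eta\in Y.$$

At each $s$, the map

$$(x,y)\mapsto(v,\xi):=(x+M^{-1}C^Ty,\ Ry)$$

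has kernel $\{(x_\eta(s),\eta(s)):\eta\in Y\}$, and has a right inverse which is continuous in $s$. Consequently, $\ell_0=\rho(s;v,\xi)$, where $\rho$ has continuous coefficients and $\rho(s;v,0)=v^TMv$. The expression $\xi'=R'y+RJCx$ vanishes on the same kernel, so $\xi'=A\xi+Bv$ with $A,B$ continuous.

Let $E_a=R(a)\Lambda_a$ and $E_b=R(b)\Lambda_b$, and define

$$h_a(R(a)y)=y^TS_0(a)y\quad(y\in\Lambda_a),\qquad h_b(R(b)y)=-y^TS_0(b)y\quad(y\in\Lambda_b).$$

The first form is well defined because $2y^TS_0(a)\eta=y^TJ\eta=0$ for $y\in\Lambda_a$ and $\eta\in\Lambda_a\cap Y(a)$. The same argument applies at $b$.

We now verify the hypothesis of Lemma 3. Let $(v,\xi)$ be a solution satisfying the endpoint constraints. Choose $y(a)\in\Lambda_a$ with $R(a)y(a)=\xi(a)$, and solve $y'=JCx$ with $x=v-M^{-1}C^Ty$. Then $Ry=\xi$. Since $\xi(b)\in E_b$, there is $\eta\in Y$ with $(y+\eta)(b)\in\Lambda_b$. Hence

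$$Q=\int_a^b\ell(x,y)-y(b)^TJ\eta(b).$$

Since $Y$ is isotropic and contains $V_a\cap V_b$, it is contained in $V_a+V_b$. Write $\eta=\beta-\alpha$, with $\alpha\in V_a$ and $\beta\in V_b$, and put $\tilde x=x-x_\alpha$ and $\tilde y=y-\alpha$. Then $\tilde y(a)\in\Lambda_a$ and $\tilde y(b)\in\Lambda_b$, so $\tilde x,\tilde y$ are related by (3). By Lemma 4,

$$Q=q(\tilde x)-\tilde y(b)^TJ\beta(b)-\omega(\alpha,\eta)=q(\tilde x)+\omega(\beta,\alpha)\ge0 .$$

If $Q=0$, then $\alpha\in Y$ and $\tilde x\in\ker\mathcal P$. In that case $y\in Y$ and $x=x_y$, so $(v,\xi)=0$.

Lemma 3 now provides a polynomial matrix $X$. With $S=S_0+R^TXR$ and $y$ as in (3),

$$q(x)=\int_a^b\big(\ell+(y^TSy)'\big)+y(a)^TS(a)y(a)-y(b)^TS(b)y(b).$$

The integrand is a positive semidefinite density. The two boundary terms, with their signs, are positive semidefinite forms in $\int_a^bFx$ and $\int_a^bGx$. Lemma 1 gives $q\in\Phi$, and its proof, applied in the variables $(x,y)$, gives the last assertion. ∎

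There is a canonical candidate for $Y$. Start with $Y=0$. Whenever a pair in (5) has $\omega(\beta,\alpha)=0$ and $\alpha\notin Y$, replace $Y$ by the smallest rational subspace containing $Y$ and $\alpha$. Every admissible subspace contains all the iterates. After at most $r+1$ enlargements, we therefore reach an admissible subspace, or else a failure of isotropy or of the inequality in (5) shows that none exists.

**Corollary 8.** Suppose $\mathcal P\ge0$ and $M(s)>0$ on $[a,b]$.

1. If $\mathcal P$ is injective, then $\mathcal P\in\Phi$.
2. If $r=1$ and $0\ne y\in V_a\cap V_b$, then $\mathcal P\in\Phi$ if and only if $y_-,y_+$ are linearly dependent over $\mathbb R(s)$.
3. If $\mathcal P\in\Phi$ and all complex zeros of $\det M$ are simple, then every element of $\ker\mathcal P$ extends to an entire function.

*Proof.* For 1, take $Y=0$. In 2, the only possible choice is $Y=V_a=V_b=\mathbb Ry$, which is admissible exactly when it is rational.

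For 3, let $Y$ be admissible and put $\Psi=C^TT$. The columns of $T$ are combinations of elements of $Y$ with variable coefficients. Hence the columns of $T'+JCM^{-1}\Psi$ lie in $Y(s)$, and isotropy gives

$$\Psi^TM^{-1}\Psi=T^TJT'.$$

The right side is polynomial. At a zero $s_0$ of $\det M$, the matrix $M^{-1}$ has a simple pole with a symmetric rank-one residue $zz^T$, where $z\in\mathbb C^n$. It follows that $z^T\Psi(s_0)=0$. Thus $M^{-1}\Psi$ is polynomial. For $y\in Y$, we have $x_y=-M^{-1}\Psi Ly$, so $y$ solves a linear ODE with polynomial coefficients. Both $y$ and $x_y$ are therefore entire. ∎

Statement 3 rules out almost every positive operator with a null space. Fix $n,D\ge1$, and let $\mathbb P$ be the vector space of self-adjoint PI operators whose parameters have degree at most $D$ in each variable.

**Theorem 9.** The set

$$\mathbb B=\{\mathcal P\in\mathbb P\cap\Phi:\ M>0\text{ on }[a,b],\ \ker\mathcal P\ne0\}$$

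has Hausdorff dimension at most $\dim\mathbb P-2$. Consequently, for almost every $\mathcal P\in\mathbb P$ whose least spectral value $\lambda_0$ satisfies $M(s)>\lambda_0I$ on $[a,b]$, we have $\mathcal P-\lambda I\in\Phi$ if and only if $\lambda<\lambda_0$.

*Proof.* Write $N_1=Z(s)^T(\Gamma+\Delta)Z(\theta)$, with $\Gamma$ symmetric and $\Delta$ skew. With $c=w_-(b)$, the equation $\mathcal Px=0$ becomes

$$Mx+2Z^T\Delta w_-=Z^Tf,\qquad f=(\Delta-\Gamma)c .$$

The first equation is of Volterra type, and determines $x$ and $c$ analytically from $(M,\Delta,f)$. A nonzero null vector has $f\ne0$ and $c\ne0$, and we normalize $|f|=1$. The second equation then confines $\Gamma$ to an affine space of codimension $k$, depending smoothly on $(M,\Delta,f)$. The quadruples $(M,\Delta,f,\Gamma)$ thus form a manifold of dimension $\dim\mathbb P-1$. It suffices to show that the triples $(M,\Delta,f)$ arising from $\mathbb B$ have codimension at least one.

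Discard the proper algebraic set on which $\det M$ fails to have $nD$ distinct zeros. Near any remaining $M_0$, fix a small circle about one zero of $\det M_0$, and a path from $a$ to that circle avoiding all the zeros. Continue $x$ along the path and once around the circle, using

$$w_-'=Zx,\qquad x=M^{-1}Z^T(f-2\Delta w_-),$$

and let $\mathcal I(M,\Delta,f)$ be the integral of $x$ over the circle.

The function $\mathcal I$ is real-analytic for $M$ in a ball about $M_0$, all $\Delta$, and all unit $f$. This domain is connected. By Corollary 8, $\mathcal I$ vanishes on triples arising from $\mathbb B$. It does not vanish identically, because $x=M^{-1}Z^Tf$ when $\Delta=0$, and this has a nonzero residue for suitable $f$. The zero set of a nonzero real-analytic function on a connected manifold has Hausdorff codimension at least one [17]. A countable cover proves the dimension bound.

Finally, if $M>\lambda_0I$, then $\mathcal P-\lambda_0I$ is an invertible operator plus a compact one, so $\lambda_0$ is an eigenvalue. Hence $\mathcal P-\lambda_0I\in\Phi$ only on the null set $\mathbb B+\mathbb RI$. Corollary 8 covers $\lambda<\lambda_0$, and positivity fails for $\lambda>\lambda_0$. ∎

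## VIII. Exactness of the SOS Conditions for Stability

The preceding results concern a given operator. In (2), however, $\mathcal P$ is a variable, and it may degenerate near the stability limit. We handle this by eliminating the moment variables before passing to the limit.

Write $\mathcal Au=0$ as $\mathbf u'=H\mathbf u$, and let $\mathcal DS=S'+H^TS+SH$. Along solutions, $(\mathbf u^TS\mathbf u)'=\mathbf u^T(\mathcal DS)\mathbf u$.

**Theorem 10.** Let $\mathcal A$ be as in Section III, and suppose $\mathcal A\phi=0$ for some nonzero $\phi\in D_{\mathcal A}$. Suppose that $\mathcal A-\delta_jI$ passes the test at one fixed degree $d$ for a sequence $\delta_j\to0$. Then there is a nonzero symmetric rational matrix $S$ such that, on $(a,b)$ away from its poles,

$$\mathcal DS\ge0,\qquad\boldsymbol\phi^TS\boldsymbol\phi=0,\qquad(\mathcal DS)\boldsymbol\phi=0,\qquad\text{where }\boldsymbol\phi=\begin{bmatrix}\phi\\\phi'\end{bmatrix}.$$

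In particular, either the components of $\boldsymbol\phi$ are linearly dependent over $\mathbb R(s)$, or $\mathcal Au=0$ has a nonzero quadratic first integral with rational coefficients.

*Proof.* **Step 1: coordinates.** Let $\Xi(s)=\begin{bmatrix}I&sI\\0&I\end{bmatrix}$. The vector $\Xi^{-1}\mathbf u$ has derivative $L_0Zx$, where $L_0$ is the constant matrix with $L_0Z=\begin{bmatrix}-sI\\I\end{bmatrix}$. By the assumption on affine functions, $\ker B_a\Xi(a)$ and $\ker B_b\Xi(b)$ are complementary. Let $\Pi_a,\Pi_b$ be the corresponding projections. For $u=\mathcal Tx$,

$$\mathbf u=\Xi\,(L_-w_-+L_+w_+),\qquad L_-=\Pi_bL_0,\quad L_+=-\Pi_aL_0 .\tag{7}$$

We use (7) to define $\mathbf u$ on every trajectory, and still have $u''=x$. Every $u\in W^{2,2}$ arises in this way. If $u$ satisfies the boundary condition at $a$, it arises from a left trajectory. If it satisfies the condition at $b$, it arises from a right trajectory.

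The trajectories with $u=0$ are the constants in $\mathcal N_-\oplus\mathcal N_+$, where $\mathcal N_-=\ker L_-\times\{0\}$ and $\mathcal N_+=\{0\}\times\ker L_+$. Elements of $\mathcal N_+$ are left, and elements of $\mathcal N_-$ are right.

**Step 2: a strict storage function.** Put $\mathcal A_j=\mathcal A-\delta_jI$, and let $\mathcal P_j,\epsilon_j$ satisfy (2). There is a density $\sigma_j\ge\epsilon_j|u|^2$ such that $\sigma_j+(\mathcal P_ju)^T\mathcal A_ju$ represents zero. Here both factors in the last term are written as linear expressions in $(x,w)$, the second by means of (7). The number $D$ and all degrees are bounded independently of $j$.

The function $h=(s-a)|w_+|^2-(b-s)|w_-|^2$ vanishes at both endpoints on complete trajectories. Hence $h'$ also represents zero. Moreover, $h'\ge\frac12|w|^2-c|x|^2$ for a constant $c>0$.

Let $W_j$ be the finite-dimensional space of trajectories with $\mathcal A_ju=0$. On $W_j$, the vector $w$ solves a linear ODE. By uniqueness for ODEs and compactness, there is $c_j>0$ such that $\|x\|^2\le c_j\int_I|u|^2$ on $W_j$ for every interval $I$ of length at least $1/j$. Taking $\tau_j=\epsilon_j/(cc_j)$, we obtain

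$$\int_I(\sigma_j+\tau_jh')\ge\frac{\tau_j}2\int_I|w|^2>0\qquad\text{on }W_j\setminus\{0\}.$$

Apply Lemma 2 to $\sigma_j+\tau_jh'+(\mathcal P_ju)^T\mathcal A_ju$, whose last term vanishes on $W_j$. We obtain forms $Q_t(w)=(w^T\hat S_jw)(t)$ on $W_j$, where $\hat S_j$ is rational of bounded degree. For $t\in I_j:=[a+1/j,b-1/j]$, the form $Q_t$ is positive definite on left elements and negative definite on right elements. Also, $Q_{t_2}\ge Q_{t_1}$ whenever $t_2\ge t_1+1/j$.

**Step 3: elimination.** For a solution of $\mathcal A_ju=0$, choose a trajectory $w$ giving rise to it. For $t\in I_j$, define

$$\bar Q_t(u)=\min_{\nu_+\in\mathcal N_+}\ \max_{\nu_-\in\mathcal N_-}Q_t(w+\nu_++\nu_-).$$

The objective is strictly convex in $\nu_+$ and strictly concave in $\nu_-$. Hence $\bar Q_t$ is the Schur complement with respect to the constant space $\mathcal N_-\oplus\mathcal N_+$. It follows that $\bar Q_t(u)=(\mathbf u^TS_j\mathbf u)(t)$, where $S_j$ is symmetric and rational, with degree bounded independently of $j$.

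We still have $\bar Q_{t_2}\ge\bar Q_{t_1}$ for $t_1,t_2\in I_j$ with $t_2\ge t_1+1/j$. If $u\ne0$ satisfies the condition at $a$, choosing $w$ left gives

$$\bar Q_t(u)\ge\min_{\nu_+}Q_t(w+\nu_+)>0.$$

In particular, $S_j\neq0$. If $u$ satisfies the condition at $b$, choosing $w$ right gives $\bar Q_t(u)\le\max_{\nu_-}Q_t(w+\nu_-)\le0$.

**Step 4: the limit.** These inequalities are invariant under positive scaling of $S_j$. We may therefore write $S_j=\Sigma_j/\chi_j$, where the polynomial matrix $\Sigma_j$ and the scalar polynomial $\chi_j$ have bounded degree and unit coefficient norm. Along a subsequence, they converge to $\Sigma\ne0$ and $\chi\ne0$. Set $S=\Sigma/\chi$. Then $S_j(t)\to S(t)$ whenever $\chi(t)\ne0$.

Solutions of $\mathcal A_ju=0$ with fixed initial data converge in $C^1$ to solutions of $\mathcal Au=0$. Hence $\mathbf u^TS\mathbf u$ is nondecreasing on $(a,b)\setminus\chi^{-1}(0)$ for every solution, and so $\mathcal DS\ge0$. Approximating $\phi$ by solutions with the same data at $a$ gives $\boldsymbol\phi^TS\boldsymbol\phi\ge0$. Using the data at $b$ gives the opposite inequality.

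Differentiating, we find $\boldsymbol\phi^T(\mathcal DS)\boldsymbol\phi=0$, and therefore $(\mathcal DS)\boldsymbol\phi=0$. The final alternative distinguishes $\mathcal DS\ne0$ from $\mathcal DS=0$. ∎

The proof does not use positivity of $\mathcal P_j$. It remains valid if $\mathcal P_ju$ is replaced by any PI operator of bounded degree applied to $u''$, as in the more general Lyapunov functions of [4].

We now take $n=1$ and

$$\mathcal Au=(pu')'+A_0u,\qquad p>0\text{ on }[a,b].\tag{8}$$

Let $-\lambda_*$ be the largest eigenvalue of $\mathcal A$, with eigenfunction $\phi$. Then $\mathcal A+\lambda I$ is exponentially stable exactly when $\lambda<\lambda_*$. Let $\lambda_d\le\lambda_*$ be the supremum of those $\lambda$ for which $\mathcal A+\lambda I$ passes the test at degree $d$.

**Theorem 11.** Let $\mathcal A$ have the form (8) and satisfy the assumptions of Section III.

1. If $\phi'/\phi$ is not rational, then $\lambda_d<\lambda_*$ for every $d$.
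2. If $\phi'/\phi$ is rational, then there is one degree $d$ at which $\mathcal A+\lambda I$ passes the test, with $\mathcal P=I$, for every $\lambda<\lambda_*$.

*Proof.* Shift $A_0$ so that $\lambda_*=0$.

For 1, suppose $\lambda_d=0$ and take $S$ from Theorem 10. Since $(\mathcal DS)\boldsymbol\phi=0$, the quantity $\mathbf u^TS\boldsymbol\phi$ is constant for each solution of $\mathcal Au=0$. It defines a linear functional on a two-dimensional space, and vanishes at $u=\phi$. It is therefore a constant multiple of the Wronskian $p\,\mathbf u^TJ\boldsymbol\phi$. Thus $(S-cpJ)\boldsymbol\phi=0$ for some $c\in\mathbb R$. The rational matrix $S-cpJ$ is nonzero, since its symmetric part is $S$. Any nonzero row shows that $\phi'/\phi$ is rational.

For 2, write any non-Dirichlet boundary conditions as $pu'=\kappa_au$ at $a$ and $pu'=-\kappa_bu$ at $b$. At a Dirichlet endpoint, set the corresponding $\kappa$ to zero. For $u\in W^{1,2}$ vanishing at the Dirichlet endpoints, define

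$$\mathcal E(u)=\int_a^b(pu'^2-A_0u^2)+\kappa_au(a)^2+\kappa_bu(b)^2 .$$

On $D_{\mathcal A}$, this equals $-\langle u,\mathcal Au\rangle$. The principal eigenfunction has no interior zero, so $m=\phi'/\phi$ has no pole in $(a,b)$. Jacobi's identity reads

$$p(u'-mu)^2=pu'^2-A_0u^2-(pmu^2)'.\tag{9}$$

At a Dirichlet endpoint $s_0$, we have $mu^2\to0$, because $m$ has a simple pole and $u^2=o(|s-s_0|)$. Hence $\mathcal E(u)=\int_a^bp(u'-mu)^2$, and

$$0\le\int_a^t(pu'^2-A_0u^2)+\kappa_au(a)^2-(pmu^2)(t)\le\mathcal E(u).\tag{10}$$

Define a PI operator $(\mathcal Ux)(s)=\int_a^sx+c_0+c_1(s-a)$ as follows.

- With two Dirichlet endpoints, choose $c_0,c_1$ so that $\mathcal Ux$ vanishes at both.
- With one, take $c_1=0$ and choose $c_0$ so that $\mathcal Ux$ vanishes there.
- With none, take $c_1=0$ and choose $c_0$ to minimize $\mathcal E(\mathcal Ux)$. Here $\mathcal E(1)>0$, since otherwise the constant $1$ would be an eigenfunction in $D_{\mathcal A}$.

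In each case, $c_0,c_1$ are linear in $\int_a^bZx=w_-+w_+$ for large $D$. The form $q(x)=\mathcal E(\mathcal Ux)$ has multiplier $p$. With $u=\mathcal Ux$, it is represented by the density

$$\sigma=pu'^2-A_0u^2+\frac{\kappa_au(a)^2+\kappa_bu(b)^2}{b-a}.$$

The middle expression in (10) differs from $\int_a^t\sigma$ by a rational quadratic form in $w(t)$ with no poles in $(a,b)$. Thus condition 2 of Theorem 7 holds, and $q\in\Phi$.

For $u\in D_{\mathcal A}$, we have $\mathcal E(u)=q(u')$ in the first two cases. In the third, $\mathcal E(u)=q(u')+\mathcal E(1)c^2$, where $c$ is the constant $u-\mathcal Uu'$. Both $u'$ and $c$ are PI operators applied to $u''$. Hence $\mathcal E(\mathcal T\,\cdot)\in\Phi_d$ for some $d\ge\deg\mathcal T$. For any $\lambda<0$, the operator $\mathcal A+\lambda I$ then satisfies (2) with $\mathcal P=I$ and $\epsilon=\min(1,-\lambda)$. ∎

## IX. Examples and Analysis

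The following statements concern exact feasibility. They are consistent with the numerical results of [1], since the gap $\lambda_*-\lambda_d$ may be very small.

**Example 1:** The first two benchmarks in [1] are $\dot u=u''+\lambda u$ on $[0,1]$, with $u(0)=0$ and either $u(1)=0$ or $u'(1)=0$. The functions $\phi'/\phi$ are $\pi\cot\pi s$ and $\frac\pi2\cot\frac{\pi s}2$. Neither is rational, so the test is conservative at every degree.

**Example 2:** The third benchmark in [1] has

$$p=s^3-s^2+2,\qquad A_0=-.5s^3+1.3s^2-1.5s+.7 .$$

We can apply Theorem 11 without knowing $\lambda_*$. Suppose a rational $m$ satisfies

$$(pm)'+pm^2+A_0+\lambda=0.$$

The zeros of $p$ are simple. Comparing pole orders shows that $m$ has no pole at these zeros, and that every other finite pole is simple with residue one. Comparing degrees shows that $m$ is bounded at infinity. Thus $m=\kappa+N/s+O(s^{-2})$, where $N$ is the number of poles.

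The coefficients of $s^3$ and $s^2$ give $\kappa^2=\frac12$ and $(2N+3)\kappa=-\frac45$. These are incompatible, so the test is again conservative at every degree.

**Example 3:** Consider $\dot u=u''-s^2u+\lambda u$ with $u(0)=u'(1)=0$. Here $\phi=se^{-s^2/2}$ and $\lambda_*=3$. Since $m=(1-s^2)/s$ is rational, the test is exact at a finite degree. Explicitly, let

$$h=su'-(1-s^2)u,\qquad\psi(s)=\int_s^1(3-\theta^2)u(\theta)d\theta .$$

Then

$$\int_0^1\big(u'^2-(3-s^2)u^2\big)=\int_0^1\big((\psi-u'+sh)^2+(2-s^2)h^2\big).$$

To check this, put $f=u'-mu$ and $\zeta=\psi-mu$, so that $\zeta'=-mf$. The left side is $\int_0^1f^2$ by (9). The integrand on the right is $f^2+(s\zeta^2)'$, and $s\zeta^2$ vanishes at both endpoints.

**Example 4:** A positive operator with integer data need not be SOS. On $[1,4]$, take $\mathcal P=\mathcal P_{\{16s^2,\,3s-28,\,3\theta-28\}}$. With $u=\int_1^sx$,

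$$q(x)=\int_1^4(16s^2u'^2-3u^2)-16u(4)^2 .$$

The function $\phi=s^{-1/4}-s^{-3/4}$ satisfies $16(s^2\phi')'+3\phi=0$, $\phi(1)=0$ and $16\phi'(4)=\phi(4)$. By (9), $\mathcal P\ge0$ and $\mathcal P\phi'=0$. Taking $F=3s-28$ and $G=1$, the corresponding solution of (4) is

$$y_-=\phi,\qquad y_+=-16s^2\phi'-(3s-28)\phi.$$

Since $\phi'/\phi$ is not rational, Corollary 8 gives $\mathcal P\notin\Phi$.

**Example 5:** Condition (5) cannot be replaced by $V_a\cap V_b\subset Y$. On $[0,1]$, let

$$u=\int_0^sx+\int_0^1\theta x(\theta)d\theta,\qquad q_0=\|u'-u\|^2,\qquad q^{(c)}=q_0-\tfrac14\big(u(1)-cu(0)\big)^2 .$$

Since $u(1)-eu(0)=\int_0^1e^{1-s}(u'-u)$, we have $\frac15q_0\le q^{(e)}\le q_0$. Both forms have null space $\mathbb Re^s$, and $q_0\in\Phi$.

By the Tarski–Seidenberg theorem, $\{c:q^{(c)}\in\Phi_d\}$ is a semialgebraic set defined over $\mathbb Q$. Testing with $x=e^s$ shows that it is contained in $\{e\}$. Since $e$ is transcendental, the set is empty. Thus $q^{(e)}\notin\Phi$.

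On the other hand, a factorization for $q^{(e)}$ is obtained from one for $q_0$ by appending the row $\gamma=1+(1-e)s$ to $G$ and the row $-\gamma/4$ to $F$. Denote the new states by $z_\pm$, and let $Y_0$ be admissible for $q_0$. The solutions with $z_+=z_-/4$ whose old components lie in $Y_0(s)$ form a rational isotropic subspace containing $V_a\cap V_b$.

## X. Conclusion

We have described exactly the SOS cone of polynomial PI operators with positive definite multiplier. Beyond positivity, membership requires a rational isotropic subspace of an associated Hamiltonian system which satisfies (5). For the scalar Sturm–Liouville equations considered here, the stability test is exact at a finite degree precisely when the principal eigenfunction has a rational logarithmic derivative.

Three matters remain open. Our description does not cover multipliers which are singular somewhere without vanishing identically. For coupled PDEs, Theorem 10 gives only a necessary condition, and it assumes separated boundary conditions. Finally, we have not estimated the size of the gap $\lambda_*-\lambda_d$.
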